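\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{bem}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\title[Asymptotic normality of averaged Wilcoxon rank sums]{A short proof of asymptotic normality for averaged Wilcoxon rank sums over interpoint distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
\noindent
Comparing interpoint distances turns a multivariate two-sample problem into a univariate one with dependent data. Betken, Marjanovic and Proksch showed that a Wilcoxon-type statistic built from such comparisons is asymptotically normal under the null hypothesis and fixed alternatives, at rate $n^{-1/2}$ in the Wasserstein $1$-distance. We give a short, self-contained proof of their theorem. It quotes no limit theorem, uses no Hoeffding decomposition, and never expands the variance of the statistic. The one fact that it needs about Stein's equation is proved in a few lines. The resulting bound is explicit, holds for all sample sizes, and allows ties and asymmetric distance functions.
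\end{abstract}
\maketitle

\section{Introduction}

Whether two multivariate samples come from the same distribution can be examined through the distances between the observations. Under mild conditions, the distributions agree exactly when the two within-sample distance distributions and the between-samples distance distribution agree \cite{Maa96}. Betken, Marjanovic and Proksch \cite{BMP} base a test on the number of times that a distance $d(X_{i_1},X_{i_2})$ is at most a distance $d(X_{i_3},Y_{i_4})$ formed from other points. Their main result, \cite[Theorem 4]{BMP}, says that the law of this count, once standardized, is within $\mathcal{O}(n^{-1/2})$ of the standard normal law in the Wasserstein $1$-distance.

The proof in \cite{BMP} applies the central limit theorem for dependency graphs of Liu and Austern \cite{LiuAustern}. To verify its conditions, the variance is expanded over pairs of summands, the covariances are computed in ten cases, and the pairs are counted in seven cases. The Wasserstein-$1$ form of the quoted theorem goes back to Barbour, Karo\'nski and Ruci\'nski \cite{BKR}; see \cite[Section 3.2]{Ross} for an exposition and \cite{ZhangXie} for a multivariate version. The proofs in \cite{BKR,Ross} expand the variance over dependent pairs as well, and rely on separately established bounds for the solution of Stein's equation.

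As noted in \cite{BMP}, the theory of $U$-statistics offers a second route, and this is the shortest earlier route known to us. One computes Hoeffding's projection \cite{Hoeffding}, bounds the remainder in $L^2$, applies the mean central limit theorem for independent summands \cite{Esseen,Goldstein}, and corrects for the difference between the two variances. (For multisample results of this kind in the Kolmogorov distance, see \cite[Section 3.2]{ChenShao}.) Here the normal approximation itself is left to the mean central limit theorem, whose proof by Stein's method takes a regularity bound and a Taylor expansion.

In this paper, we apply those last two steps directly to the test statistic. A single covariance estimate, \eqref{eq:cov} below, then takes the place of the projection, the remainder bound and the change of variance. Three observations keep the argument short.
\begin{enumerate}
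\item Only a lower bound on the variance is needed, and conditioning on the second sample gives one at once. This removes both case analyses of \cite{BMP}.
\item For standardized $W$, the quantity $\E[f'(W)-Wf(W)]$ is unchanged when a linear function is subtracted from $f$. We may thus assume $\E f'(W)=0$. The contribution of each summand of $W$ is then small by itself, and nothing has to be matched against an expansion of the variance.
\item The regularity bound for Stein's equation reduces to checking a sign for monotone test functions, because $x\pm h(x)$ is monotone when $h$ is $1$-Lipschitz.
\end{enumerate}

The tools are classical. The method and the statement of Lemma \ref{lem:stein} are due to Stein \cite{Stein}. For indicator test functions, the sign check in its proof is also standard; see \cite[Lemma 2.3]{CGS} or \cite[Lemma 5]{Janisch}. Deleting the neighbours of one summand and then those of two summands is the idea of \cite{BKR}, which is the closest earlier argument; a recent compact form is \cite[Eq.~(8)]{Janisch}. Bounding the variance of a $U$-statistic below by that of a projection goes back to \cite{Hoeffding}. Our contribution is the shorter proof that results from (1)--(3). We have not seen (2) and (3) used in this form, but they are elementary and we claim no priority for them.

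Section \ref{Sec:Prelim} defines the statistic and proves two lemmas. The results are stated in Section \ref{Sec:Res}, their limitations are discussed in Section \ref{Sec:Outlook}, and the proofs are completed in Section \ref{Sec:Appendix}.

\medskip
\noindent
\textit{Notation.} We write $[n]=\{1,\dots,n\}$. Two multiindices $\bi$ and $\bj$ \emph{meet}, written $\bi\cap\bj\neq\emptyset$, if some entry of $\bi$ equals some entry of $\bj$. In particular, $\bi$ meets itself. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We use the Wasserstein distance in its usual dual form,
\begin{equation}\label{eq:W1}
\mathcal{W}_1(\mathcal{L}(W),\mathcal{N}(0,1))=\sup\big\{|\E h(W)| \;:\; h \text{ is $1$-Lipschitz},\ \E h(N)=0\big\}.
\end{equation}

\section{Mathematical Preliminaries}\label{Sec:Prelim}

Let $n\geq3$ and $m\geq1$. Throughout, $X_1,\dots,X_n\sim F_X$ and $Y_{n+1},\dots,Y_{n+m}\sim F_Y$ are mutually independent random vectors in $\R^D$, and $d:\R^D\times\R^D\to[0,\infty)$ is measurable.

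\subsection{The test statistic}

As in \cite{BMP}, let
\[
I:=\big\{\bi=(i_1,i_2,i_3,i_4)\;:\; i_1,i_2,i_3\in[n]\text{ distinct},\ i_1<i_2,\ i_4\in[n+m]\setminus[n]\big\}
\]
and
\[
T^{(n,m)}:=\sum_{\bi\in I}\I_{\bi},\qquad \I_{\bi}:=\I_{\{d(X_{i_1},X_{i_2})\leq d(X_{i_3},Y_{i_4})\}}.
\]
Put $\sigma^2:=\Var(T^{(n,m)})$ and, if $\sigma>0$,
\[
W_{n,m}:=\frac{T^{(n,m)}-\E T^{(n,m)}}{\sigma}.
\]
Finally, for $Y\sim F_Y$, let
\[
r(y):=\Prob\big(d(X_1,X_2)\leq d(X_3,y)\big),\qquad v:=\Var(r(Y)).
\]
Thus $r(Y)$ is non-degenerate, that is, not almost surely constant, if and only if $v>0$.

\begin{lem}\label{lem:basic}
Each $\bi\in I$ meets at most $K:=\big(\frac9n+\frac1m\big)\#I$ elements of $I$, and $\sigma^2\geq(\#I)^2\,v/m$.
\end{lem}

\begin{proof}
An element of $I$ is a three-element subset of $[n]$ with one marked element $i_3$, together with an index $i_4$. By symmetry, each index of the first sample occurs in a fraction $3/n$ of the elements of $I$, and each index of the second sample in a fraction $1/m$. Adding these fractions over the four entries of $\bi$ gives the first claim. Since $\E[\I_{\bi}\mid Y_{n+1},\dots,Y_{n+m}]=r(Y_{i_4})$, we also have
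\[
\sigma^2\geq\Var\Big(\E\big[T^{(n,m)}\mid Y_{n+1},\dots,Y_{n+m}\big]\Big)
=\Var\bigg(\frac{\#I}{m}\sum_{k=n+1}^{n+m}r(Y_k)\bigg)=\frac{(\#I)^2\,v}{m}.\qedhere
\]
\end{proof}

\subsection{Stein's equation}

For a Lipschitz function $h$ with $\E h(N)=0$, define
\begin{equation}\label{eq:f}
f_h(x):=\frac1{\varphi(x)}\int_{-\infty}^xh(t)\varphi(t)\,dt=-\frac1{\varphi(x)}\int_x^{\infty}h(t)\varphi(t)\,dt.
\end{equation}
The map $h\mapsto f_h$ is linear, and it sends $h(x)=x$ to the constant $-1$. Differentiation gives
\begin{equation}\label{eq:stein}
f_h'(x)=xf_h(x)+h(x).
\end{equation}

\begin{lem}\label{lem:stein}
If $h$ is $1$-Lipschitz and $\E h(N)=0$, then $f_h'$ is $2$-Lipschitz.
\end{lem}

\begin{proof}
From $0\leq\E(N-x)_+^2=(1+x^2)\Phi(-x)-x\varphi(x)$ we get the familiar Mills ratio bound $\Phi(-x)/\varphi(x)\geq x/(1+x^2)$ for all $x\in\R$.

Let $u$ be a nondecreasing Lipschitz function with $\E u(N)=0$. Replacing $u(t)$ by $u(x)$ in each of the two integrals in \eqref{eq:f} gives
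\[
f_u(x)\leq\min\Big\{u(x)\frac{\Phi(x)}{\varphi(x)},\;-u(x)\frac{\Phi(-x)}{\varphi(x)}\Big\}\leq-\frac{x\,u(x)}{1+x^2}.
\]
The last step is the Mills ratio bound, taken at $-x$ if $u(x)\leq0$ and at $x$ otherwise. Hence, by \eqref{eq:stein},
\[
(xf_u(x))'=(1+x^2)f_u(x)+x\,u(x)\leq0.
\]
Now take $u(x)=x\pm h(x)$, so that $f_u=-1\pm f_h$. We obtain $|(xf_h(x))'|\leq1$. Both terms on the right of \eqref{eq:stein} are therefore $1$-Lipschitz.
\end{proof}

\section{Main results}\label{Sec:Res}

We first state a bound for fixed sample sizes.

\begin{Theorem}\label{thm:bound}
Let $n\geq3$ and $m\geq1$, and assume that $v=\Var(r(Y))>0$. Then $\sigma>0$ and
\begin{equation}\label{eq:bound}
\mathcal{W}_1(\mathcal{L}(W_{n,m}),\mathcal{N}(0,1))\leq\frac{5\,(1+9m/n)^2}{v^{3/2}\sqrt m}.
\end{equation}
\end{Theorem}

The main theorem of Betken, Marjanovic and Proksch follows, both under the null hypothesis and under fixed alternatives.

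\begin{Theorem}[{cf.\ \cite[Theorem 4]{BMP}}]\label{thm:main}
Let $F_X$, $F_Y$ and $d$ be fixed, with $r(Y)$ non-degenerate. If $m=m_n$ satisfies $\frac{n}{n+m_n}\to\lambda\in(0,1)$ as $n\to\infty$, then
\[
\mathcal{W}_1(\mathcal{L}(W_{n,m}),\mathcal{N}(0,1))=\mathcal{O}(n^{-1/2}).
\]
\end{Theorem}

\begin{bem}
The statement in \cite{BMP} has three further assumptions: $d$ is symmetric, ties in distance comparisons have probability zero, and $m_n$ is monotone. None of them is needed here. Moreover, the right-hand side of \eqref{eq:bound} depends on $F_X$, $F_Y$, $d$ and $D$ only through $v$. All four may therefore vary with $n$ in Theorem \ref{thm:main}, provided that $v$ stays bounded away from zero.
\end{bem}

Under the null hypothesis, the bound can be written in terms of the probability
\[
P_1:=\Prob\big(\I_{\{d(X_1,X_2)\leq d(X_3,X_4)\}}=\I_{\{d(X_1,X_5)\leq d(X_6,X_7)\}}\big),
\]
with $X_1,\dots,X_7$ i.i.d.\ from $F_X$, which is used in \cite{BMP} to calibrate the test.

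\begin{cor}\label{cor:null}
Assume that $F_X=F_Y$, that $d$ is symmetric, that $\Prob(d(X_1,X_2)=d(X_3,X_4))=0$, and that $P_1>\frac12$. Then
\[
\mathcal{W}_1(\mathcal{L}(W_{n,m}),\mathcal{N}(0,1))\leq\frac{40\,(1+9m/n)^2}{(2P_1-1)^{3/2}\sqrt m}.
\]
\end{cor}

\section{Outlook}\label{Sec:Outlook}

The proof of Theorem \ref{thm:bound} uses no property of $\R^D$, so it applies unchanged to discrete or functional data. In particular, for the statistic $T^{(n,m)}$ it confirms the expectation expressed in \cite[Section 6]{BMP} that the Gaussian limit persists in the presence of ties.

We have not optimized the constant in \eqref{eq:bound} or its dependence on $v$, and the bound is too large to be of numerical use for small samples. Also, since the variance is never computed, the argument does not replace the variance approximation in \cite[Theorems 2 and 3]{BMP}, which is still needed to obtain critical values.

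\section{Appendix}\label{Sec:Appendix}

\subsection{Proof of Theorem \ref{thm:bound}}

By Lemma \ref{lem:basic}, $\sigma>0$. Write $W:=W_{n,m}=\sum_{\bi\in I}Z_{\bi}$, where the variables $Z_{\bi}:=(\I_{\bi}-\E\I_{\bi})/\sigma$ are centered and satisfy $|Z_{\bi}|\leq1/\sigma$. Since $W$ is bounded, no question of integrability arises.

Fix $h$ as in \eqref{eq:W1} and put $g(x):=f_h(x)-x\,\E f_h'(W)$. By Lemma \ref{lem:stein}, $g'$ is $2$-Lipschitz. By the definition of $g$, equation \eqref{eq:stein} and $\E W^2=1$,
\begin{equation}\label{eq:centered}
\E g'(W)=0\qquad\text{and}\qquad -\E h(W)=\E[Wg(W)]=\sum_{\bi\in I}\E[Z_{\bi}\,g(W)].
\end{equation}

Let $W_{\bi}$ be the sum of those $Z_{\bk}$ for which $\bk$ does not meet $\bi$, and let $W_{\bi\bj}$ be the sum of those for which $\bk$ meets neither $\bi$ nor $\bj$. Then $W_{\bi}$ is independent of $Z_{\bi}$, and $W_{\bi\bj}$ is independent of $Z_{\bi}Z_{\bj}$, because in each case the two variables are functions of disjoint sets of observations. By Lemma \ref{lem:basic},
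\[
|W-W_{\bi}|\leq K/\sigma\qquad\text{and}\qquad|W-W_{\bi\bj}|\leq2K/\sigma.
\]
Taylor's formula gives $|g(W)-g(W_{\bi})-(W-W_{\bi})g'(W)|\leq K^2/\sigma^2$. Multiplying by $Z_{\bi}$, taking expectations and using $\E[Z_{\bi}\,g(W_{\bi})]=0$, we get
\begin{equation}\label{eq:taylor}
\big|\E[Z_{\bi}\,g(W)]\big|\leq\frac{K^2}{\sigma^3}+\sum_{\bj:\;\bi\cap\bj\neq\emptyset}\big|\E[Z_{\bi}Z_{\bj}\,g'(W)]\big|.
\end{equation}
Since $\E g'(W)=0$, each expectation on the right is a covariance. By independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cov}
\big|\E[Z_{\bi}Z_{\bj}\,g'(W)]\big|=\big|\Cov\big(Z_{\bi}Z_{\bj},\;g'(W)-g'(W_{\bi\bj})\big)\big|\leq\frac1{\sigma^2}\cdot\frac{4K}{\sigma}.
\end{equation}
The sum in \eqref{eq:taylor} has at most $K$ terms, so $|\E[Z_{\bi}\,g(W)]|\leq5K^2/\sigma^3$. Now \eqref{eq:centered} and Lemma \ref{lem:basic} yield
\[
|\E h(W)|\leq\frac{5K^2\,\#I}{\sigma^3}\leq5\Big(\frac9n+\frac1m\Big)^2\Big(\frac mv\Big)^{3/2}=\frac{5\,(1+9m/n)^2}{v^{3/2}\sqrt m}.
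\]
Taking the supremum over $h$ proves \eqref{eq:bound}.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

Here $v>0$ is fixed and $m_n/n\to(1-\lambda)/\lambda\in(0,\infty)$. The right-hand side of \eqref{eq:bound} is therefore $\mathcal{O}(n^{-1/2})$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:null}}

Given $X_1$, the two indicators in the definition of $P_1$ are independent. As $d$ is symmetric and there are no ties, each has conditional mean $1-r(X_1)$ almost surely, and $\E r(X_1)=\frac12$. Hence
\[
P_1=\E\big[r(X_1)^2+(1-r(X_1))^2\big]=\tfrac12+2v.
\]
Inserting $v=(2P_1-1)/4$ into \eqref{eq:bound} gives the claim.\hfill$\Box$

\end{document}
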